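\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hM}{\widehat{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf The dimension-free Newton complexity of exclusive lasso models and other sums of squared group norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order methods for the exclusive lasso solve a sequence of linear systems with block diagonal weights. We consider deterministic methods that access the design matrix only through such systems and through matrix-vector products. For the least squares loss, we determine how many accesses are needed in the worst case over all data and all numbers of groups. With groups of size $p\geq 2$ and relative error $\eps\leq 1/2$, the answer is $\Theta(\sqrt{p/\eps})$. If the weights must be multiples of the identity, as in the standard ADMM, it is $\Theta(\sqrt{p}/\eps)$. The first result comes from a characterization that holds for every group norm: up to a factor $O(\log(1/\eps))$, the complexity of the sum of the squared norms equals an explicit invariant of the norm, which compares variances with Fenchel--Young gaps. This invariant is $O(\sqrt{p/\eps})$ for all norms on $\R^p$, and the exclusive lasso is the hardest case up to a constant. The upper bounds use only $O(\log(1/\eps))$ different weight matrices, and extend to all closed proper convex losses if weighted ridge subproblems are counted. Work within a group is not counted. For the exclusive lasso, it amounts to one second-order cone program of size $O(p)$ per group and step.
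\end{abstract}

\section{Introduction}
Many learning problems come with a partition of the features into groups, and call for a few features from each group. The exclusive lasso \cite{kowalski,zhou} is a standard convex model for this purpose. Its uses include multi-task learning, spectroscopy and index tracking \cite{campbell,lin19,zhou}. Given a partition $\{g_1,\ldots,g_l\}$ of $\{1,\ldots,n\}$, it is an instance of the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\Big\{f(x):=L(x)+\Psi(x)\Big\},\qquad \Psi(x):=\sum_{j=1}^l\psi_j(x_{g_j}),
\end{equation}
where $L$ is a closed proper convex loss and each $\psi_j$ is half the square of a norm. The exclusive lasso takes $\psi_j=\lambda\|w_{g_j}\circ\cdot\|_1^2$ with $\lambda>0$ and positive weights $w$. Rescaling the variables turns this into $\psi_j=\frac12\|\cdot\|_1^2$, and we always use this normalization.

Lin, Sun, Toh and Yuan \cite{lin19} (see also \cite{lin23}) solve the exclusive lasso model by a proximal point algorithm with a dual semismooth Newton method, called PPDNA. For $L(x)=\frac12|Ax-b|^2$, its main cost lies in linear systems with matrices $I+AWA^T$, where $W$ has one diagonal block per group. In their experiments PPDNA needs on the order of a hundred systems. The alternating direction method of multipliers (ADMM), for which $W$ is a multiple of the identity, needs more than ten thousand. The rates proved in \cite{lin19,lin23} are asymptotic or depend on an error bound constant of the data. They leave open how many systems the model requires, and whether adapting $W$ reduces this number in the worst case.

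Earlier bounds are of two kinds. Those of the first kind grow with the size of the problem. Interior point methods need on the order of $\sqrt n$ systems per digit of accuracy \cite{nn}. For $\ell_1$ and $\ell_\infty$ regression, which correspond to a single group, reweighting needs about $n^{1/3}$ systems at fixed accuracy \cite{christiano,ene}, and block Lewis weights give related bounds for Euclidean blocks \cite{manoj}. Bounds of the second kind use a fixed metric. They include the ergodic $O(1/k)$ rate of splitting methods \cite{davis,he}, and the method of Ameranis et al.\ for squared norms \cite[Theorem 7.2]{ameranis}, which takes $O(p/\eps^2)$ steps on the dual of the least squares model with groups of size $p$. The choice of the metric in splitting methods has been studied under smoothness and strong convexity \cite{giselsson}, by online learning \cite{zhang}, and locally near a barrier solution \cite{pereira}. On the negative side, lower bounds for first-order methods \cite{ny,ouyang} do not apply once linear systems with adaptive weights may be solved.

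This paper answers both questions for bounds that are uniform in the data and in the number of groups, and it answers the first one for every group norm. Our contributions are the following. The first two concern deterministic methods for the least squares loss, in the oracle model of Definition \ref{def:model}.
\begin{enumerate}
\item We attach to each norm an explicit quantity $K(\eps)$, its \emph{Newton index}. We prove that the number of oracle calls needed for relative error $\eps$ lies between $K(\eps)/32$ and $O(K(\eps)\log(1/\eps))$.
\item We show that the exclusive lasso with $p\geq2$ needs $\Theta(\sqrt{p/\eps})$ calls, and that no norm on $\R^p$ needs more. With scalar weights it needs $\Theta(\sqrt p/\eps)$ calls. Adaptive weights therefore give exactly a quadratic gain in $1/\eps$ and no gain in $p$. We also determine the complexity for every $\ell_q$ group norm with $q\neq2$.
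\item We obtain the upper bounds from a restarted Peaceman--Rachford algorithm that uses only $O(\log(1/\eps))$ metrics. It applies to any closed proper convex loss whose weighted ridge subproblems can be solved. For the exclusive lasso, the algorithm is explicit and its metrics are diagonal.
\end{enumerate}

Several ideas are borrowed. Building a strongly convex function as an extremal function of a martingale inequality goes back to Pisier \cite{pisier} and Burkholder \cite{burkholder}, and was used in \cite{srebro} to prove the universality of mirror descent. Sherman's area convexity \cite{sherman} is an earlier use of a regularizer that depends jointly on the primal and dual variables. Our lower bound uses a resisting oracle \cite{ny} and rounding of Shapley--Folkman type \cite{starr}. The new ingredient is a variance functional that is minimized over the metric. It yields both a rule for choosing metrics and a pair of distributions that no metric can separate.

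Section \ref{sec:main} states the main results. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:sur} constructs the surrogate functions on which it runs. Section \ref{sec:low} proves the lower bound. In Section \ref{sec:index} we estimate the index and complete the proofs, and Section \ref{sec:con} concludes.

\vspace{0.3cm}
\noindent\textbf{Notations and preliminaries:} The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\|x\|_M^2:=\ip{x}{Mx}$ for $M\succ0$. For a primal-dual pair $z=(x,s)$, we put $Jz:=(s,x)$ and $\hM:={\rm Diag}(M,M^{-1})$, so that
\[
\|z\|_{\hM}^2=\|x\|_M^2+\|s\|_{M^{-1}}^2 .
\]
The map $\hM^{-1}J$ is an isometry of this norm. If $\psi=\frac12\|\cdot\|^2$, its conjugate is $\psi^*=\frac12\|\cdot\|_*^2$, and we write $H_\psi(z):=\psi(x)+\psi^*(s)$. Note that $H_\psi(z)\geq|\ip xs|$. ``Block diagonal'' refers to the partition into groups. All random vectors take finitely many values, and $\eps\in(0,1/2]$ throughout.

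For $\Sigma,\Sigma'\succ0$, it is known \cite{bhatia} that
\begin{equation}\label{eq:fid}
\inf_{M\succ0}\big\{\tr(M\Sigma)+\tr(M^{-1}\Sigma')\big\}=2\tr\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big],
\end{equation}
and that the infimum is attained at the matrix $M\succ0$ with $M\Sigma M=\Sigma'$. By taking decreasing limits, \eqref{eq:fid} also holds for $\Sigma,\Sigma'\succeq0$.

\section{The Newton index of a group norm and the main results}\label{sec:main}
Let $\psi=\frac12\|\cdot\|^2$ for a norm on $\R^p$. Consider the least squares model
\begin{equation}\label{eq:LS}
\min_{x\in\R^{pl}}\Big\{f(x)=\frac12|Ax-b|^2+\sum_{j=1}^l\psi(x_{g_j})\Big\},\qquad A\in\R^{m\times pl},\ b\in\R^m .
\end{equation}

\begin{definition}\label{def:model}
A \emph{Newton-type method} is a deterministic procedure that knows $\psi,\eps,l,m,b$ and accesses $A$ only through adaptively chosen \emph{calls}. A call returns one of the vectors
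\[
Ax,\qquad A^Tr,\qquad (I+AWA^T)^{-1}r,
\]
where the method chooses $x$, $r$ and the block diagonal matrix $W\succeq0$. All other computation is free. We denote by $N_\psi(\eps)$ the least $Q$ for which some such method, on every instance of \eqref{eq:LS} with any $l$ and $m$, makes at most $Q$ calls and returns $x$ with $f(x)\leq(1+\eps)\min f$. We write $N^0_\psi(\eps)$ for the same quantity when every $W$ must be a multiple of the identity.
\end{definition}

PPDNA is a Newton-type method, because the HS-Jacobian in \cite{lin19} is block diagonal and positive semidefinite. So is the iterative least squares algorithm of \cite{kong}. The restricted class contains the accelerated proximal gradient method, and ADMM with any adaptive rule for its scalar penalty parameter.

For a random pair $Z=(X,S)$ in $\R^p\times\R^p$, define
\[
F(Z):=\inf_{M\succ0}\E\|Z-\E Z\|^2_{\hM},\quad \eta(Z):=\E H_\psi(Z),\quad \gamma(Z):=\eta(Z)-\ip{\E X}{\E S}.
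\]
These quantities depend only on the two marginal laws. By \eqref{eq:fid}, $F$ is an explicit function of the two covariance matrices. The number $\gamma\geq0$ is the mean Fenchel--Young gap between independent copies of $X$ and $S$.

\begin{definition}
The \emph{Newton index} of $\psi$ is
\begin{equation}\label{eq:K}
K_\psi(\eps):=\sup_{Z\not\equiv0}\ \frac{F(Z)}{(1-\eps)\gamma(Z)+\eps\,\eta(Z)} .
\end{equation}
\end{definition}

The denominator equals $\gamma+\eps\ip{\E X}{\E S}$. Replacing $S$ by $-S$ if necessary, we may restrict the supremum to $\ip{\E X}{\E S}\geq0$. Hence $K_\psi(\eps)$ is nonincreasing and $\eps K_\psi(\eps)$ is nondecreasing. Exchanging $X$ and $S$ shows that $K_{\psi^*}=K_\psi$.

\begin{theorem}\label{thm:char}
Let $\bar k:=\lceil\log_2(8/\eps)\rceil$. For every norm on $\R^p$,
\[
\frac1{32}K_\psi(\eps)\ \leq\ N_\psi(\eps)\ \leq\ 300\sum_{k=1}^{\bar k}K_\psi(2^{-k})\ \leq\ 4800\,\bar k\,K_\psi(\eps).
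\]
\end{theorem}

\begin{theorem}\label{thm:rates}
Let $p\geq2$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(1)] For every norm on $\R^p$, $N_\psi(\eps)\leq C\sqrt{p/\eps}$.
\item[(2)] For the exclusive lasso, that is, $\psi=\frac12\|\cdot\|_1^2$,
\[
\frac1{68}\sqrt{\frac p\eps}\leq N_\psi(\eps)\leq C\sqrt{\frac p\eps},\qquad
\frac{\sqrt p}{16\,\eps}\leq N^0_\psi(\eps)\leq\frac{63\sqrt p}{\eps}.
\]
\item[(3)] For $\psi=\frac12\|\cdot\|_q^2$ with $q\in[1,\infty]\setminus\{2\}$, we have $N_\psi(\eps)=\Theta\big((p/\eps)^{|1/q-1/2|}\big)$, with constants depending only on $q$.
\end{itemize}
\end{theorem}

The instances behind the lower bounds depend on $\eps$ and have many groups. The bounds are thus compatible with the dimension-dependent results cited above, and with fast local convergence on a fixed instance.

\section{A restarted Peaceman--Rachford algorithm for solving the composite problem}\label{sec:alg}
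In this section we treat \eqref{eq:P} with a general loss. The function $\Psi$ is itself half a squared norm. For $z=(x,s)\in\R^n\times\R^n$, let
\[
H(z):=H_\Psi(z),\qquad G(z):=L(x)+L^*(-s),\qquad \Gamma(z):=G(z)+H(z).
\]
Then $\Gamma$ is the duality gap, so $f(x)-\min f\leq\Gamma(z)$. Computing conjugates gives
\begin{equation}\label{eq:self}
H^*(Jz)=H(z),\qquad G^*(-Jz)=G(z).
\end{equation}
Since $f$ is coercive, it has a minimizer $x^*$. Since $\Psi$ is finite, there is $s^*\in\partial\Psi(x^*)$ with $-s^*\in\partial L(x^*)$. Put $z^*:=(x^*,s^*)$ and $\omega:=\Psi(x^*)$, so that $H(z^*)=2\omega=-G(z^*)$. By \eqref{eq:self} and homogeneity, $G(z)\geq2\omega-\ip{Jz^*}{z}$ and $\ip{Jz^*}{z}\leq\frac12H(z)+4\omega$. It follows that
\begin{equation}\label{eq:grow}
H(z)\leq2\Gamma(z)+4\omega\qquad\forall z .
\end{equation}

\subsection{Surrogates and the algorithm}
The algorithm replaces $H$ by a minorant that grows quadratically away from each of its supporting planes. The metric may depend on the point of contact, but the primal and dual metrics must be inverse to each other.

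\begin{definition}\label{def:sur}
A finite convex function $\varphi$ of $z=(x,s)$ is an \emph{$(\eps,\kappa)$-surrogate} for $\psi$ if
\begin{equation}\tag{S1}\label{S1}
\tfrac12H_\psi(z)+\tfrac12(1-\eps)\ip xs\leq\varphi(z)\leq H_\psi(z)\qquad\forall z,
\end{equation}
and if for every $z$ and $\xi\in\partial\varphi(z)$ there is $M\succ0$, called a \emph{metric at $(z,\xi)$}, such that
\begin{equation}\tag{S2}\label{S2}
\varphi(z')\geq\varphi(z)+\ip{\xi}{z'-z}+\kappa^{-1}\|z'-z\|^2_{\hM}\qquad\forall z' .
\end{equation}
\end{definition}

By \eqref{S1}, $\varphi\geq0=\varphi(0)$. A metric at $(0,0)$ therefore satisfies $H_\psi\geq\kappa^{-1}\|\cdot\|_{\hM}^2$. For $s\in\partial\psi(x)$ we have $H_\psi(z)=\ip xs\leq\frac12\|z\|^2_{\hM}$, and so $\kappa\geq2$. A sum of $(\eps,\kappa)$-surrogates for $\psi_1,\ldots,\psi_l$ is an $(\eps,\kappa)$-surrogate for $\Psi$ with block diagonal metrics. We only use surrogates for $\Psi$ of this form.

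For a finite convex function $\Phi$, let ${\rm PR}(\Phi,c,M,T)$ denote the following Peaceman--Rachford iteration \cite{lions}. Set $\zeta^1=c+\hM^{-1}Jc$, and for $t=1,\ldots,T$ compute
\begin{align*}
z^t&=\arg\min_z\big\{\Phi(z)+\tfrac12\|z-\zeta^t\|_{\hM}^2\big\},& \xi^t&=\hM(\zeta^t-z^t),\\
v^t&=\arg\min_v\big\{G(v)+\tfrac12\|v-2z^t+\zeta^t\|_{\hM}^2\big\},& y^t&=J\hM(v^t-2z^t+\zeta^t),\\
\zeta^{t+1}&=\zeta^t+2(v^t-z^t).
\end{align*}
The output is $\bar y:=\frac1T\sum_ty^t$. By optimality, $\xi^t\in\partial\Phi(z^t)$ and $-Jy^t\in\partial G(v^t)$.

In our algorithm the computation of $z^t$ splits over the groups and does not involve $L$. The computation of $v^t$ takes two \emph{ridge subproblems}
\[
{\rm P}_M(a):=\arg\min_x\big\{L(x)+\tfrac12\|x-a\|_M^2\big\}.
\]
Indeed, if $2z^t-\zeta^t=(a,a')$, the Moreau identity gives $v^t=({\rm P}_M(a),\,a'+M{\rm P}_M(-M^{-1}a'))$. For least squares,
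\[
{\rm P}_M(a)=a+M^{-1}A^T(I+AM^{-1}A^T)^{-1}(b-Aa),
\]
so one PR step costs six calls, with $W=M^{-1}$.

\begin{algorithm}[!h]\small
\caption{Restarted Peaceman--Rachford algorithm for \eqref{eq:P}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $(2^{-k},\kappa_k)$-surrogates $\Phi_k$ for $\Psi$, for $k=1,\ldots,\bar k$, where $\bar k=\lceil\log_2(8/\eps)\rceil$.
\STATE {\bfseries Initialization:} Let $M_0$ be a metric of $\Phi_1$ at $(0,0)$, and let $y_0$ be the output of ${\rm PR}(H/2,0,M_0,\lceil2\kappa_1\rceil)$. Set $c_0=0$ and $\beta_0=4\kappa_1$.
\FOR{$k=1,\ldots,\bar k$}
\STATE {\bfseries Step 1}. Run ${\rm PR}(\Phi_k,c_{k-1},M_{k-1},T)$ with $T=\lceil4\beta_{k-1}\rceil$. For each $t$, record a metric $M^t$ of $\Phi_k$ at $(z^t,\xi^t)$.
\STATE {\bfseries Step 2}. Set $\beta_k=8\kappa_k/7$ and
\[
y_k=\frac{7\bar y+y_{k-1}}8,\qquad M_k=\frac1T\sum_{t=1}^TM^t,\qquad c_k=\arg\min_c\sum_{t=1}^T\|c-z^t\|^2_{\widehat{M^t}} .
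\]
\ENDFOR
\STATE {\bfseries Output:} the primal part of $y_{\bar k}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of the algorithm}
\begin{theorem}\label{thm:alg}
For every closed proper convex $L$, the output $x$ of Algorithm \ref{alg} satisfies $f(x)-\min f\leq\eps\Psi(x^*)$. The algorithm takes at most $25\sum_{k=1}^{\bar k}\kappa_k$ PR steps, and its ridge subproblems use only the $\bar k$ block diagonal matrices $M_0,\ldots,M_{\bar k-1}$.
\end{theorem}

The proof needs three propositions. The first is a form of the usual ergodic estimate for splitting methods (compare \cite{davis,he}).

\begin{proposition}\label{prop:pr}
The iterates of ${\rm PR}(\Phi,c,M,T)$ satisfy, for all pairs $z$ and $u$,
\begin{multline*}
\frac1T\sum_{t=1}^T\big[\Phi(z^t)+\ip{\xi^t}{z-z^t}\big]\\
\geq G(\bar y)+\ip{J\bar y}{z}-\big[G(u)+\Phi^*(Ju)\big]-\frac{\|z-c\|^2_{\hM}+\|u-c\|^2_{\hM}}{2T}.
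\end{multline*}
\end{proposition}
\begin{proof}
By \eqref{eq:self}, we have $G(y^t)=-\ip{Jy^t}{v^t}-G(v^t)$ and $G(u)\geq-\ip{Ju}{v^t}-G(v^t)$. Also $\Phi^*(Ju)\geq\ip{Ju}{z^t}-\Phi(z^t)$. Hence
\begin{multline*}
G(y^t)+\ip{Jy^t}{z}-G(u)-\Phi^*(Ju)-\Phi(z^t)-\ip{\xi^t}{z-z^t}\\
\leq\ip{\xi^t-Ju}{z^t-z}-\ip{Jy^t-Ju}{v^t-z}.
\end{multline*}
Apply the identity $4\ip{\xi}{d}=\|d+\hM^{-1}\xi\|^2_{\hM}-\|d-\hM^{-1}\xi\|^2_{\hM}$ to both inner products on the right. By construction,
\[
z^t+\hM^{-1}\xi^t=\zeta^t,\quad v^t+\hM^{-1}Jy^t=\zeta^{t+1},\quad z^t-\hM^{-1}\xi^t=v^t-\hM^{-1}Jy^t .
\]
The right side thus equals $\frac14(\|\zeta^t-\zeta\|^2_{\hM}-\|\zeta^{t+1}-\zeta\|^2_{\hM})$, where $\zeta:=z+\hM^{-1}Ju$. We average over $t$, and use the convexity of $G$ and the bound $\|\zeta^1-\zeta\|^2_{\hM}\leq2\|z-c\|^2_{\hM}+2\|u-c\|^2_{\hM}$.
\end{proof}

We call $(y,c,M)$ a \emph{$(\delta,\beta)$-certificate} if
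\begin{equation}\label{eq:cert}
H(z)\geq G(y)+\ip{Jy}{z}-\delta+\beta^{-1}\|z-c\|^2_{\hM}\qquad\forall z .
\end{equation}
A certificate bounds the gap at $y$, and it also locates every pair with a small gap:
\begin{equation}\label{eq:conseq}
\Gamma(y)\leq\delta,\qquad\|z-c\|^2_{\hM}\leq\beta(\Gamma(z)+\delta)\quad\forall z .
\end{equation}
The first inequality follows from $H(y)=\sup_z\{\ip{Jy}{z}-H(z)\}$, and the second from $G(z)+G(y)+\ip{Jy}{z}\geq0$.

\begin{proposition}\label{prop:init}
Suppose that $H\geq\kappa^{-1}\|\cdot\|^2_{\hM}$, $\theta\in(0,1/2]$ and $T\geq\kappa/\theta$. If $\bar y$ is the output of ${\rm PR}((1-\theta)H,0,M,T)$, then $(\bar y,0,M)$ is a $(5\theta\omega,2\kappa/\theta)$-certificate.
\end{proposition}
\begin{proof}
Take $u=z^*$ in Proposition \ref{prop:pr}. Then $G(u)+\Phi^*(Ju)=-2\omega+2\omega/(1-\theta)\leq4\theta\omega$ and $\|u\|^2_{\hM}\leq2\kappa\omega$. Therefore
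\[
(1-\theta)H(z)\geq G(\bar y)+\ip{J\bar y}{z}-5\theta\omega-\frac{\theta}{2\kappa}\|z\|^2_{\hM}.
\]
Adding $\theta H(z)\geq(\theta/\kappa)\|z\|^2_{\hM}$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:stage}
Let $\eps_k:=2^{-k}$. If $(y_{k-1},c_{k-1},M_{k-1})$ is a $(\delta,\beta_{k-1})$-certificate, then $(y_k,c_k,M_k)$ is a $(\delta/4+2\eps_k\omega,\beta_k)$-certificate.
\end{proposition}
\begin{proof}
Write $(y,c,M,\beta)$ for the quantities with index $k-1$. By \eqref{S1}, the inequality $G(z)\geq-\ip xs$ and \eqref{eq:grow},
\[
G(z)+\Phi_k(z)\geq\tfrac12\Gamma(z)-\tfrac12\eps_kH(z)\geq(\tfrac12-\eps_k)\Gamma(z)-2\eps_k\omega\geq-2\eps_k\omega .
\]
Since $\Phi_k$ is finite, Fenchel duality \cite[Theorem 31.1]{rock} and \eqref{eq:self} give a pair $u$ with $G(u)+\Phi_k^*(Ju)\leq2\eps_k\omega$. As $\Phi_k^*\geq H^*$, we get $\Gamma(u)\leq2\eps_k\omega$. So \eqref{eq:conseq} yields $\|u-c\|^2_{\hM}\leq\beta(\delta+2\eps_k\omega)$.

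Matrix inversion is operator convex, so $\frac1T\sum_t\widehat{M^t}\succeq\widehat{M_k}$. Since $c_k$ minimizes the quadratic function on the left below,
\[
\frac1T\sum_t\|z-z^t\|^2_{\widehat{M^t}}\geq\|z-c_k\|^2_{\widehat{M_k}}\qquad\forall z .
\]
Now average \eqref{S2} over the points $(z^t,\xi^t)$. Using $H\geq\Phi_k$, Proposition \ref{prop:pr} and $T\geq4\beta$, we obtain
\[
H(z)\geq G(\bar y)+\ip{J\bar y}{z}-2\eps_k\omega-\frac{\delta+2\eps_k\omega}{8}-\frac{\|z-c\|^2_{\hM}}{8\beta}+\frac{\|z-c_k\|^2_{\widehat{M_k}}}{\kappa_k}.
\]
Add $7/8$ of this inequality to $1/8$ of \eqref{eq:cert}. The term $\|z-c\|_{\hM}^2$ gets a positive coefficient and can be dropped. The constant loss is $\frac{15}{64}\delta+\frac{63}{32}\eps_k\omega$, which is at most $\delta/4+2\eps_k\omega$. The convexity of $G$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
By Proposition \ref{prop:init} with $\theta=1/2$, Proposition \ref{prop:stage} and induction, $(y_k,c_k,M_k)$ is an $(8\cdot2^{-k}\omega,\beta_k)$-certificate for $k=0,\ldots,\bar k$. Hence $\Gamma(y_{\bar k})\leq\eps\omega$ by \eqref{eq:conseq}. Since $\kappa_k\geq2$, the number of steps is
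\[
\lceil2\kappa_1\rceil+\lceil16\kappa_1\rceil+\sum_{k=1}^{\bar k-1}\lceil32\kappa_k/7\rceil\leq19\kappa_1+6\sum_{k=1}^{\bar k-1}\kappa_k\leq25\sum_{k=1}^{\bar k}\kappa_k .\qedhere
\]
\end{proof}

\section{Construction of the surrogates}\label{sec:sur}
\subsection{The case of a general norm}
The index is positive by \eqref{eq:fid}. It is finite by Proposition \ref{prop:univ} below, whose proof uses only the definition.

\begin{proposition}\label{prop:burk}
Let $\kappa=2K_\psi(\eps)$. Then
\[
\varphi(z):=\inf\big\{\E H_\psi(Z)-F(Z)/\kappa\ \big|\ \E Z=z\big\}
\]
is an $(\eps,\kappa)$-surrogate for $\psi$.
\end{proposition}
\begin{proof}
The choice $Z\equiv z$ gives $\varphi\leq H_\psi$. If $\E Z=(x,s)$, then \eqref{eq:K} gives $F(Z)/\kappa\leq\frac12\E H_\psi(Z)-\frac12(1-\eps)\ip xs$. Together with Jensen's inequality, this proves \eqref{S1}.

Next, let $Z$ take the values $z_i$ with probabilities $\pi_i$. Choose any random pairs $Z_i$ with $\E Z_i=z_i$, and let $Z'$ be their mixture with weights $\pi_i$. Decomposing the variance for each fixed $M$ gives $F(Z')\geq F(Z)+\sum_i\pi_iF(Z_i)$. We use $Z'$ in the definition of $\varphi(\E Z)$ and take the infimum over the $Z_i$, which gives
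\begin{equation}\label{eq:burk}
\E\varphi(Z)\geq\varphi(\E Z)+F(Z)/\kappa .
\end{equation}
In particular, $\varphi$ is convex.

To prove \eqref{S2}, fix $\xi\in\partial\varphi(z)$ and put $B(z'):=\varphi(z')-\varphi(z)-\ip{\xi}{z'-z}$. Then $B\geq0=B(z)$, and $B$ also satisfies \eqref{eq:burk}. Given $Z$, apply this to the mixture that equals $Z$ with probability $\theta$ and $z$ otherwise. The variance of this mixture in the norm $\|\cdot\|_{\hM}$ is at least $\theta(1-\theta)\E\|Z-z\|^2_{\hM}$. Dividing by $\theta$ and letting $\theta\downarrow0$, we get
\begin{equation}\label{eq:game}
\inf_{M\succ0}\E\big[\|Z-z\|^2_{\hM}-\kappa B(Z)\big]\leq0\qquad\forall Z .
\end{equation}

Let $\mathcal Z$ be a finite set that contains all the points $z+(e_i,0)$ and $z+(0,e_i)$. The expectation in \eqref{eq:game} is convex and continuous in $M$. It is linear in the law of $Z$, and the laws on $\mathcal Z$ form a compact simplex. By the minimax theorem \cite{sion}, the function
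\[
M\mapsto\max_{z'\in\mathcal Z}\big[\|z'-z\|^2_{\hM}-\kappa B(z')\big]
\]
has a nonpositive infimum. Its sublevel sets are compact, because $\tr M$ and $\tr M^{-1}$ are bounded on them. Hence the set on which it is nonpositive is nonempty and compact. As $\mathcal Z$ varies, these sets have the finite intersection property. Any $M$ in their intersection satisfies \eqref{S2}.
\end{proof}

\subsection{The case of the exclusive lasso}
The function in Proposition \ref{prop:burk} does not depend on the data, but it may be expensive to evaluate. For the exclusive lasso there is an explicit substitute. Let $\kappa:=4\sqrt{p/\eps}$. For a group of size at most $p$, define
\begin{equation}\label{eq:socp}
\begin{aligned}
\varphi(x,s):=\min_{a,u,v\geq0,\ \tau\in\R}\ \ &\frac12\Big(\sum_ia_i+\tau\Big)-\frac2\kappa\sum_i\sqrt{u_iv_i}\\
{\rm s.t.}\ \ &\sum_i\frac{x_i^2}{a_i}\leq1,\qquad u_i+x_i^2\leq a_i,\quad v_i+s_i^2\leq\tau\quad\forall i,
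\end{aligned}
\end{equation}
with the convention $0/0=0$.

\begin{proposition}\label{prop:excl}
The function \eqref{eq:socp} is an $(\eps,4\sqrt{p/\eps})$-surrogate for $\frac12\|\cdot\|_1^2$, and its metrics can be chosen diagonal.
\end{proposition}
\begin{proof}
The program is jointly convex in all variables, including $(x,s)$, so $\varphi$ is convex. The choice $a_i=|x_i|\|x\|_1$, $\tau=\|s\|_\infty^2$, $u=v=0$ gives $\varphi\leq H_\psi$.

For a feasible point, let $\bar a=\sum_ia_i$, $\varrho^2=\sum_ia_i(\tau-s_i^2)$ and $\chi^2=\sum_ia_is_i^2$, with $\varrho,\chi\geq0$. The Cauchy--Schwarz inequality gives $\|x\|_1^2\leq\bar a$, $|\ip xs|\leq\chi$ and $\sum_i\sqrt{u_iv_i}\leq\sqrt p\,\varrho$. Moreover,
\[
\tfrac12(\bar a+\tau)\geq\sqrt{\bar a\tau}=\sqrt{\varrho^2+\chi^2}\geq\sqrt\eps\,\varrho+\sqrt{1-\eps}\,\chi .
\]
The objective is therefore at least
\[
\tfrac12(\bar a+\tau)-\tfrac12\sqrt\eps\,\varrho\geq\tfrac14(\bar a+\tau)+\tfrac12(1-\eps)|\ip xs| .
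\]
This shows that the minimum is attained. Since $\frac12(\bar a+\tau)\geq H_\psi(x,s)$, it also proves \eqref{S1}.

Let $\xi\in\partial\varphi(z)$. Then $z$, together with its optimal $(a,u,v,\tau)$, minimizes the objective minus $\ip{\xi}{\cdot}$ over all variables. Slater's condition holds, so the last two families of constraints have multipliers $\mu_i,\nu_i\geq0$. The same point minimizes the resulting Lagrangian subject to the remaining constraints. The variables $u_i,v_i\geq0$ enter the Lagrangian only through $\mu_iu_i+\nu_iv_i-(2/\kappa)\sqrt{u_iv_i}$. This expression must be bounded below, which forces $\mu_i\nu_i\geq\kappa^{-2}$.

The Lagrangian is the sum of a convex function and $\sum_i(\mu_ix_i^2+\nu_is_i^2)$. It therefore exceeds its minimum by at least this quadratic form of the displacement from the minimizer. On the feasible set it is at most the objective minus $\ip{\xi}{\cdot}$, with equality at the minimizer. Hence
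\[
\varphi(z')\geq\varphi(z)+\ip{\xi}{z'-z}+\sum_i\big[\mu_i(x_i'-x_i)^2+\nu_i(s_i'-s_i)^2\big],
\]
and \eqref{S2} holds with $M=\kappa\,{\rm Diag}(\mu)$.
\end{proof}

With this surrogate, $z^t$ is found by solving one second-order cone program of size $O(p)$ in each group. The multipliers $\mu$ of the same program give $M^t$.

\begin{remark}
By Theorem \ref{thm:alg} and Proposition \ref{prop:excl}, the exclusive lasso model with any closed proper convex loss and groups of size at most $p$ is solved to error $\eps\Psi(x^*)$ by $O(\sqrt{p/\eps})$ ridge subproblems with diagonal weights. This includes the logistic loss, for which a ridge subproblem is no longer a single linear system. It also includes overlapping groups that cover all the features, as in \cite{kong}. In that case we give each group its own copies of its variables, and add to $L$ the constraint that the copies agree. A ridge subproblem then reduces to one in the original variables, with the weights of the copies added up.
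\end{remark}

\section{A lower bound for deterministic Newton-type methods}\label{sec:low}
A quadratic model responds only to the first two moments of a perturbation. We take two perturbations $U$ and $V$ for which these moments agree, although $U$ increases $\psi$ very little and $V$ increases it much more. From them we build a chain in which each weighted projection reveals only one link.

We need to realize the moment identities exactly, for arbitrary weights. This is done by the next proposition, which is proved in Appendix \ref{app:round}.

\begin{proposition}\label{prop:round}
Let $(U,V)$ be a random pair in $\R^p\times\R^p$ that takes $k$ values, with $\E U=\E V=0$ and $|U|,|V|\leq B$. Let $d=2t+k+1$ and $N>2d$. Let $r^1,\ldots,r^t\in(\R^p)^N$ and $D={\rm Diag}(D_1,\ldots,D_N)\succ0$, where $\E\ip{U}{D_iU}=\E\ip{V}{D_iV}$ for all $i$. Then there are $u,v\in(\R^p)^N$ with $|u_i|,|v_i|\leq B$ for all $i$, such that
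\[
\ip{r^j}{u}=\ip{r^j}{v}=0\quad(j=1,\ldots,t),\qquad\ip{u}{Du}=\ip{v}{Dv},
\]
and the empirical law of the pairs $(u_i,v_i)$ is within total variation distance $3d/N$ of the law of $(U,V)$.
\end{proposition}

\begin{theorem}\label{thm:chain}
Suppose that a Newton-type method solves every instance of \eqref{eq:LS} to relative error $\eps$ with at most $Q$ calls. Let $X,S,V$ be random vectors in $\R^p$, with $X$ independent of $(S,V)$ and $\E V=0$, and put $U=X-\E X$. Assume one of the following:
\begin{itemize}
\item[(1)] $\E UU^T=\E VV^T$;
\item[(2)] $\E|U|^2=\E|V|^2$, and every $W$ used by the method is a multiple of the identity.
\end{itemize}
Then $\E\ip VS\leq8Q\big(\gamma(X,S)+\eps\,\E\psi(X)\big)$.
\end{theorem}
\begin{proof}
We may assume $V\not\equiv0$, and hence $U\not\equiv0$. We have $Q\geq1$, because for $b\neq0$ and large $\rho$ no single point is accurate for both $A=\rho I$ and $A=-\rho I$. Let $T=2Q+2\leq4Q$ and $\bar x=\E X$. Fix $\rho>0$ and a large integer $N$.

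\emph{The instances.} We use $NT$ groups, arranged in $T$ links of $N$ groups each. Link $t$ carries vectors $u^t,v^t\in(\R^p)^N$, which will be chosen later. For $\alpha\in\R^{T+1}$, let $y(\alpha)$ be the vector whose $i$-th group in link $t$ is
\[
\alpha_1\bar x+\frac{\alpha_t+\alpha_{t+1}}2\,u^t_i+\frac{\alpha_t-\alpha_{t+1}}2\,v^t_i .
\]
Put $Y_\tau:=\{y(\alpha)\mid\alpha_1=\tau\}$. Then $Y_0$ is a subspace and $Y_1$ is a translate of it. Let $\Pi$ be the orthogonal projector onto $Y_0$. Let $A=\sqrt\rho\,(I-\Pi)$, and let $b/\sqrt\rho$ be the point of least norm in $Y_1$. Then
\[
f(x)=\Psi(x)+\frac\rho2\,{\rm dist}(x,Y_1)^2 .
\]

\emph{Reduction to projections.} A \emph{query} $(D,r,\tau)$, with $D\succ0$ block diagonal, asks for the minimizer of $\frac12\ip{y}{Dy}-\ip ry$ over $Y_\tau$. The query $(I,0,1)$ gives $b$, and the query $(I,r,0)$ gives $\Pi r$ and hence $Ar=A^Tr$. For a linear system, let $D=(I+\rho W)^{-1}$, and let $y$ be the answer to $(D,Dr,0)$. Then $D(r-y)\perp Y_0$, and multiplying out shows that
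\[
(I+AWA^T)^{-1}r=\Pi r+D(r-y).
\]
So each call costs at most two queries. When the method returns $x$, we make the last query $(I,x,1)$. After inserting dummy queries, we have exactly $T$ queries $(D^t,r^t,\tau^t)$, each determined by the previous answers. In case (2), all the $D^t$ are multiples of the identity. In both cases their diagonal blocks satisfy the hypothesis of Proposition \ref{prop:round}.

\emph{The resisting oracle.} Let $\bar{\bf x}$ be the vector equal to $\bar x$ in every group, and put $\tilde r^j=r^j-\tau^jD^j\bar{\bf x}$. The subscript $[t]$ denotes restriction to link $t$. When query $t$ arrives, we use Proposition \ref{prop:round} to choose $u^t,v^t$ with
\begin{equation}\label{eq:adv}
\ip{\tilde r^j_{[t]}}{u^t}=\ip{\tilde r^j_{[t]}}{v^t}=0\quad(j\leq t),\qquad
\ip{u^t-v^t}{D^t_{[t]}(u^t+v^t)}=0 .
\end{equation}
We answer with the minimizer $y=y(\alpha)$ under the additional constraints $\alpha_{t+1}=\cdots=\alpha_{T+1}=0$. This vector depends only on the choices made so far.

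We check that this answer is correct for the final instance. The gradient $D^ty-r^t$ equals $-\tilde r^t_{[k]}$ on each link $k>t$. On link $t$ it equals $\frac12\alpha_tD^t_{[t]}(u^t+v^t)-\tilde r^t_{[t]}$. For $k>t$, the vector $\partial y/\partial\alpha_k$ equals $\frac12(u^{k-1}-v^{k-1})$ on link $k-1$, equals $\frac12(u^k+v^k)$ on link $k$ if $k\leq T$, and vanishes elsewhere. It is orthogonal to the gradient by \eqref{eq:adv}, applied to links $k-1$ and $k$. The derivatives with respect to $\alpha_2,\ldots,\alpha_t$ vanish by the choice of $y$. Hence $y$ is the minimizer over all of $Y_{\tau^t}$.

\emph{The value of the output.} By the last query, the projection of $x$ onto $Y_1$ is $y(\alpha)$ for some $\alpha$ in $\mathcal A:=\{\alpha\mid\alpha_1=1,\ \alpha_{T+1}=0\}$. Let $\psi_\rho(y):=\min_{x'}\{\psi(x')+\frac\rho2|x'-y|^2\}$, and let $R_N(\alpha)$ be the average of $\psi_\rho$ over the groups of $y(\alpha)$. Then $f(x)/(NT)\geq\inf_{\mathcal A}R_N$.

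We carry out this construction for every large $N$, with $\rho$ fixed. By Proposition \ref{prop:round}, the convex functions $R_N$ converge pointwise on $\mathcal A$ to
\[
R(\alpha)=\frac1T\sum_{t=1}^T\E\,\psi_\rho\Big(\bar x+\frac{\alpha_t+\alpha_{t+1}}2U+\frac{\alpha_t-\alpha_{t+1}}2V\Big).
\]
The convergence is uniform on compact sets \cite[Theorem 10.8]{rock}. The function $R$ is coercive, since $\psi_\rho$ dominates a positive multiple of $|\cdot|^2$ and $U,V$ are independent, centered and nonzero. By convexity, the minimizers of $R_N$ eventually lie in a fixed ball, and so $\inf_{\mathcal A}R_N\to\inf_{\mathcal A}R$.

Now $\psi_\rho(y)\geq\ip Sy-\psi^*(S)-|S|^2/(2\rho)$ for every $y$. Since $\E\ip US=0$ and $\sum_t(\alpha_t-\alpha_{t+1})=1$, we get
\[
\inf_{\mathcal A}R\geq\E\psi(X)-\gamma(X,S)+\frac{\E\ip VS}{2T}-\frac{\E|S|^2}{2\rho}.
\]
On the other hand, the point $y(1,\ldots,1)\in Y_1$ shows that $\limsup_N\min f/(NT)\leq\E\psi(X)$. The method guarantees $f(x)\leq(1+\eps)\min f$, so $\inf_{\mathcal A}R\leq(1+\eps)\E\psi(X)$. Letting $\rho\to\infty$ and using $T\leq4Q$ completes the proof.
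\end{proof}

\section{Estimates of the Newton index and proofs of the main results}\label{sec:index}
\subsection{Estimates of the index}
\begin{proposition}\label{prop:univ}
For every norm on $\R^p$, $K_\psi(\eps)\leq13\sqrt{p/\eps}$.
\end{proposition}
\begin{proof}
We may take $X$ and $S$ independent. Let $a=\|X\|$, $a'=\|S\|_*$ and $e=aa'-\ip XS$, so that $0\leq e\leq2aa'$. With $v:=\frac12(\Var a+\Var a')$, we have
\[
\gamma=\tfrac12\E(a-a')^2+\E e\geq v+\E e,\qquad \eta=\tfrac12\big(\E a^2+\E a'^2\big)\geq v .
\]
If $a^2\leq4\E a^2$ and $a'^2\leq4\E a'^2$, then $e^2\leq8\eta e$. If $a^2>4\E a^2$, then $a\leq2(a-\E a)$, and so $e^2\leq16(a-\E a)^2a'^2$. The case $a'^2>4\E a'^2$ is symmetric. By independence,
\[
\E e^2\leq8\eta\,\E e+64\eta v\leq64\gamma\eta .
\]
Centering a function of $(X,S)$ in each of its two arguments is an orthogonal projection in $L^2$. Applying it to $\ip XS=aa'-e$ gives
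\[
\big(\E\ip{X-\E X}{S-\E S}^2\big)^{1/2}\leq\sqrt{\Var a\,\Var a'}+(\E e^2)^{1/2}\leq v+8\sqrt{\gamma\eta}\leq9\sqrt{\gamma\eta}.
\]
The left side is $(\tr\Sigma_X\Sigma_S)^{1/2}$, where $\Sigma_X$ and $\Sigma_S$ are the covariance matrices. By \eqref{eq:fid} and the Cauchy--Schwarz inequality for eigenvalues, $F\leq2(p\tr\Sigma_X\Sigma_S)^{1/2}\leq18\sqrt{p\gamma\eta}$. Finally, $(1-\eps)\gamma+\eps\eta\geq\sqrt{2\eps\gamma\eta}$ and $18/\sqrt2<13$.
\end{proof}

\begin{proposition}\label{prop:lq}
Let $p\geq2$, $1\leq q<2$ and $\psi=\frac12\|\cdot\|_q^2$. There is a constant $C_q$, depending only on $q$, such that
\[
\frac23\Big(\frac{p-1}{\eps}\Big)^{1/q-1/2}\leq K_\psi(\eps)\leq C_q\Big(\frac p\eps\Big)^{1/q-1/2}.
\]
\end{proposition}
\begin{proof}
Let $\delta=\eps/(p-1)$. Let $X=e_1$ with probability $1-\eps$, and let $X$ be uniform on $\{e_1\pm e_i\mid i\geq2\}$ otherwise. Let $S=e_1+\delta^{1-1/q}\sum_{i\geq2}\sigma_ie_i$, where the $\sigma_i$ are independent uniform signs. Then $\E X=\E S=e_1$, $\E\psi(X)\leq\frac12+\frac32\eps$ and $\psi^*(S)\leq\frac12(1+\eps)$. The denominator in \eqref{eq:K} is thus at most $3\eps$. Both covariance matrices are diagonal, and \eqref{eq:fid} gives
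\[
F=2(p-1)\,\delta^{1/2}\delta^{1-1/q}=2\eps\,\delta^{1/2-1/q}.
\]
This proves the lower bound. The upper bound follows from Proposition \ref{prop:univ} if $q=1$. For $q>1$ it is proved in Appendix \ref{app:lq}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:char} and \ref{thm:rates}}
\begin{proof}[Proof of Theorem \ref{thm:char}]
Run Algorithm \ref{alg} with the surrogates of Proposition \ref{prop:burk}. In \eqref{eq:LS} we have $\Psi(x^*)\leq\min f$, and each step costs six calls. Theorem \ref{thm:alg} then gives the second inequality. The third holds because $2^{-\bar k}\geq\eps/16$ and $K_\psi(\eps/16)\leq16K_\psi(\eps)$.

For the first inequality, take any $Z=(X,S)$. We may assume that $X$ and $S$ are independent. We may also assume that $\Sigma_X,\Sigma_S\succ0$. Indeed, adding a small multiple of an independent vector of uniform signs to $Z$ does not decrease $F$, and changes $\gamma$ and $\eta$ arbitrarily little. Let $M\succ0$ satisfy $M\Sigma_XM=\Sigma_S$, and put $V=M^{-1}(S-\E S)$. Then $\E VV^T=\Sigma_X$ and
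\[
\E\ip VS=\tr(M^{-1}\Sigma_S)=\tr(M\Sigma_X)=F(Z)/2 .
\]
Case (1) of Theorem \ref{thm:chain} yields
\[
F(Z)\leq16N_\psi(\eps)(\gamma+\eps\eta)\leq32N_\psi(\eps)\big((1-\eps)\gamma+\eps\eta\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
All the claims on $N_\psi$ follow from Theorem \ref{thm:char}, Propositions \ref{prop:univ} and \ref{prop:lq}, and the identity $K_{\psi^*}=K_\psi$. In each case the sum over $k$ is bounded by a geometric series. For $q=1$ we use $\frac23\sqrt{p-1}\geq\frac{\sqrt2}{3}\sqrt p$ and $96/\sqrt2<68$.

It remains to bound $N_\psi^0$ for the exclusive lasso. With $M=\sqrt p\,I$, we have $H\geq\|\cdot\|^2_{\hM}/(2\sqrt p)$. By Proposition \ref{prop:init} with $\theta=\eps/5$ and by \eqref{eq:conseq}, $N_\psi^0(\eps)\leq6\lceil10\sqrt p/\eps\rceil\leq63\sqrt p/\eps$.

For the lower bound, regard two groups as one block of size $2p$. Its regularizer $\frac12\|x'\|_1^2+\frac12\|x''\|_1^2$ is again half a squared norm, so Theorem \ref{thm:chain} applies. Let $i$ be uniform on $\{1,\ldots,p\}$. Independently, let $\sigma=(0,\sigma_2,\ldots,\sigma_p)$ consist of uniform signs after its first entry. With ${\bf 1}$ the vector of ones, take
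\[
X=(e_i,\,e_1),\qquad S=({\bf 1},\,e_1+\sigma),\qquad V=(0,\,\sigma/\sqrt p).
\]
The block regularizer equals $1$ at $X$, and $\gamma(X,S)=0$. Moreover, $\E|X-\E X|^2=\E|V|^2=1-1/p$ and $\E\ip VS=(p-1)/\sqrt p\geq\sqrt p/2$. Case (2) of Theorem \ref{thm:chain} gives $\sqrt p/2\leq8\eps N_\psi^0(\eps)$.
\end{proof}

\section{Conclusion}\label{sec:con}
For least squares with a sum of squared group norms, one invariant of the norm determines the dimension-free complexity of deterministic Newton-type methods, up to a logarithmic factor. For the exclusive lasso the complexity is $\Theta(\sqrt{p/\eps})$, against $\Theta(\sqrt p/\eps)$ with scalar weights. The optimal order is reached with $O(\log(1/\eps))$ matrix factorizations.

We have not shown that PPDNA itself attains this order, and we have not tested Algorithm \ref{alg} numerically. Our lower bounds do not cover randomized methods, or instances with a prescribed number of groups.

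\appendix
\section*{Appendices}
\section{Proof of Proposition \ref{prop:round}}\label{app:round}
Let $P$ be the law of $(U,V)$. Reserve a set $\mathcal R$ of $t+d$ indices with the largest values of $\lambda_{\max}(D_i)$, and put $\Lambda=\max_{i\notin\mathcal R}\lambda_{\max}(D_i)$. Consider the families $(\pi_i)_{i\notin\mathcal R}$ of probability laws on the support of $P$ that satisfy
\begin{gather*}
\sum_{i\notin\mathcal R}\pi_i=(N-|\mathcal R|)P,\qquad
\sum_{i\notin\mathcal R}\E_{\pi_i}\big[\ip{U}{D_iU}-\ip{V}{D_iV}\big]=0,\\
\sum_{i\notin\mathcal R}\ip{r^j_i}{\E_{\pi_i}U}=\sum_{i\notin\mathcal R}\ip{r^j_i}{\E_{\pi_i}V}=0\qquad(j=1,\ldots,t).
\end{gather*}
They form a polytope, which contains the family $\pi_i\equiv P$. It is cut out of a product of simplices by $d$ equations. At a vertex, therefore, at most $d$ of the $\pi_i$ are not point masses. Fix a vertex, and set $(u_i,v_i)=\E_{\pi_i}(U,V)$ for $i\notin\mathcal R$. These indices contribute zero to each linear condition. Their contribution to the quadratic condition is
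\[
\Delta:=\sum_{i\notin\mathcal R}\big[\ip{u_i}{D_iu_i}-\ip{v_i}{D_iv_i}\big]
=\sum_{i\notin\mathcal R}\E_{\pi_i}\big[\|V-v_i\|^2_{D_i}-\|U-u_i\|^2_{D_i}\big].
\]
Each variance lies in $[0,\Lambda B^2]$, and it vanishes if $\pi_i$ is a point mass. Hence $|\Delta|\leq d\Lambda B^2$.

We cancel $\Delta$ on the reserved indices. For $i\in\mathcal R$, let $h_i$ be a unit eigenvector of $D_i$ for its largest eigenvalue. Let $c$ be a vertex of the polytope
\[
\Big\{c\in[-1,1]^{\mathcal R}\ \Big|\ \sum_{i\in\mathcal R}c_i\ip{r^j_i}{h_i}=0,\ j=1,\ldots,t\Big\}.
\]
At least $d$ entries of $c$ equal $\pm1$, so $\sum_ic_i^2\lambda_{\max}(D_i)\geq d\Lambda$. There is thus $\theta\in[0,B]$ with $\theta^2\sum_ic_i^2\lambda_{\max}(D_i)=|\Delta|$. For $i\in\mathcal R$, set $(u_i,v_i)=(0,\theta c_ih_i)$ if $\Delta>0$, and $(u_i,v_i)=(\theta c_ih_i,0)$ otherwise. All the required equations and bounds now hold.

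Finally, in the empirical law, replace the point mass at $(u_i,v_i)$ by $\pi_i$ for $i\notin\mathcal R$ and by $P$ for $i\in\mathcal R$. This changes at most $t+2d\leq3d$ of the $N$ terms, and the result is exactly $P$. \qed

\section{Proof of the upper bound in Proposition \ref{prop:lq}}\label{app:lq}
Let $1<q<2$ and $r=q/(q-1)>2$. Below, $C_q$ denotes constants that depend only on $q$. By the Fenchel--Young and Jensen inequalities, both $\E\psi(X)-\psi(\E X)$ and $\E\psi^*(S)-\psi^*(\E S)$ are at most $\gamma$. The function $\psi$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{bcl}. Hence
\[
\E|X-\E X|^2\leq\E\|X-\E X\|_q^2\leq2\gamma/(q-1).
\]

Clarkson's inequality \cite{clarkson} states that $\|s+s'\|_r^r+\|s-s'\|_r^r\leq2(\|s\|_r^q+\|s'\|_r^q)^{r-1}$. Since $q\leq2$, it implies
\[
\Big(\Big\|\frac{s+s'}2\Big\|_r^r+\Big\|\frac{s-s'}2\Big\|_r^r\Big)^{2/r}\leq\frac{\|s\|_r^2+\|s'\|_r^2}2 .
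\]
Put $s=S$ and $s'=\E S$, take expectations, and apply Jensen's inequality to the $\ell_{r/2}$ norm on $\R^2$. Let $a^2:=\E\|S\|_r^2\leq2\eta$. Since $\E\|(S+\E S)/2\|_r^2\geq\|\E S\|_r^2$, we obtain
\[
\Big(\frac14\E\|S-\E S\|_r^2\Big)^{r/2}\leq a^r-\|\E S\|_r^r\leq\frac r2a^{r-2}\big(a^2-\|\E S\|_r^2\big)\leq r(2\eta)^{r/2-1}\gamma .
\]
As $|\cdot|^2\leq p^{1-2/r}\|\cdot\|_r^2$, it follows that $\E|S-\E S|^2\leq C_q(p\eta)^{1-2/r}\gamma^{2/r}$.

Let $\theta=1/2-1/r=1/q-1/2$. Minimizing over multiples of the identity in the definition of $F$ gives
\[
F\leq2\big(\E|X-\E X|^2\,\E|S-\E S|^2\big)^{1/2}\leq C_q(p/\eps)^{\theta}\gamma^{1-\theta}(\eps\eta)^{\theta}\leq C_q(p/\eps)^\theta(\gamma+\eps\eta).
\]
The last factor is at most twice the denominator in \eqref{eq:K}. \qed

\begin{thebibliography}{99}

\bibitem{ameranis}
{\sc K.~Ameranis, A.~Chen, A.~DePavia, L.~Orecchia, and E.~Tani}, {\em Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians}, arXiv:2307.11042, (2023).

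\bibitem{bcl}
{\sc K.~Ball, E.~A. Carlen, and E.~H. Lieb}, {\em Sharp uniform convexity and smoothness inequalities for trace norms}, Inventiones Mathematicae, 115 (1994), pp.~463--482.

\bibitem{bhatia}
{\sc R.~Bhatia, T.~Jain, and Y.~Lim}, {\em On the Bures--Wasserstein distance between positive definite matrices}, Expositiones Mathematicae, 37 (2019), pp.~165--191.

\bibitem{burkholder}
{\sc D.~L. Burkholder}, {\em Boundary value problems and sharp inequalities for martingale transforms}, Annals of Probability, 12 (1984), pp.~647--702.

\bibitem{campbell}
{\sc F.~Campbell and G.~I. Allen}, {\em Within group variable selection through the exclusive lasso}, Electronic J. of Statistics, 11 (2017), pp.~4220--4257.

\bibitem{christiano}
{\sc P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng}, {\em Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs}, in ACM Symposium on Theory of Computing, 2011.

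\bibitem{clarkson}
{\sc J.~A. Clarkson}, {\em Uniformly convex spaces}, Transactions of the American Mathematical Society, 40 (1936), pp.~396--414.

\bibitem{davis}
{\sc D.~Davis and W.~Yin}, {\em Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

\bibitem{ene}
{\sc A.~Ene and A.~Vladu}, {\em Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares}, arXiv:1902.06391, (2019).

\bibitem{giselsson}
{\sc P.~Giselsson and S.~Boyd}, {\em Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, IEEE Transactions on Automatic Control, 62 (2017), pp.~532--544.

\bibitem{he}
{\sc B.~He and X.~Yuan}, {\em On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method}, SIAM J. on Numerical Analysis, 50 (2012), pp.~700--709.

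\bibitem{kong}
{\sc D.~Kong, R.~Fujimaki, J.~Liu, F.~Nie, and C.~Ding}, {\em Exclusive feature learning on arbitrary structures via $\ell_{1,2}$-norm}, in Advances in Neural Information Processing Systems, 2014, pp.~1655--1663.

\bibitem{kowalski}
{\sc M.~Kowalski}, {\em Sparse regression using mixed norms}, Applied and Computational Harmonic Analysis, 27 (2009), pp.~303--324.

\bibitem{lin19}
{\sc M.~Lin, D.~F. Sun, K.-C. Toh, and Y.~Yuan}, {\em A dual Newton based preconditioned proximal point algorithm for exclusive lasso models}, arXiv:1902.00151, (2019).

\bibitem{lin23}
{\sc M.~Lin, Y.~Yuan, D.~F. Sun, and K.-C. Toh}, {\em A highly efficient algorithm for solving exclusive lasso problems}, arXiv:2306.14196, (2023).

\bibitem{lions}
{\sc P.-L. Lions and B.~Mercier}, {\em Splitting algorithms for the sum of two nonlinear operators}, SIAM J. on Numerical Analysis, 16 (1979), pp.~964--979.

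\bibitem{manoj}
{\sc N.~S. Manoj and K.~K. Patel}, {\em Distributionally robust linear regression with block Lewis weights}, arXiv:2607.00252, (2026).

\bibitem{ny}
{\sc A.~S. Nemirovsky and D.~B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{nn}
{\sc Y.~Nesterov and A.~Nemirovskii}, {\em Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{ouyang}
{\sc Y.~Ouyang and Y.~Xu}, {\em Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Mathematical Programming, 185 (2021), pp.~1--35.

\bibitem{pereira}
{\sc G.~B. Pereira and P.~J. Goulart}, {\em A unified view of operator splitting and interior-point methods}, arXiv:2611.31084, (2026).

\bibitem{pisier}
{\sc G.~Pisier}, {\em Martingales with values in uniformly convex spaces}, Israel J. of Mathematics, 20 (1975), pp.~326--350.

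\bibitem{rock}
{\sc R.~T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, 1970.

\bibitem{sherman}
{\sc J.~Sherman}, {\em Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow}, in ACM Symposium on Theory of Computing, 2017.

\bibitem{sion}
{\sc M.~Sion}, {\em On general minimax theorems}, Pacific J. of Mathematics, 8 (1958), pp.~171--176.

\bibitem{srebro}
{\sc N.~Srebro, K.~Sridharan, and A.~Tewari}, {\em On the universality of online mirror descent}, in Advances in Neural Information Processing Systems, 2011.

\bibitem{starr}
{\sc R.~M. Starr}, {\em Quasi-equilibria in markets with non-convex preferences}, Econometrica, 37 (1969), pp.~25--38.

\bibitem{zhang}
{\sc W.~Zhang, W.~Gao, and M.~Udell}, {\em Operator splitting methods with online scaling}, arXiv:2609.10732, (2026).

\bibitem{zhou}
{\sc Y.~Zhou, R.~Jin, and S.~C.-H. Hoi}, {\em Exclusive lasso for multi-task feature selection}, in International Conference on Artificial Intelligence and Statistics, 2010, pp.~988--995.

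\end{thebibliography}
\end{document}
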